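# Synaptic Precision Limits the Speed of Local Principal Component Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron with $n$ synapses, each having $q$ internal states, receives an unknown binary pattern with Gaussian amplitude of fixed variance in white Gaussian noise. We prove that any local rule shared by the synapses, whatever pooled feedback it uses, needs at least $\mathrm{const}\cdot n^{3/2}/q$ inputs to find this principal component. Oja's rule with rounded efficacies meets the bound up to logarithmic factors, and a second rule nearly meets it with far fewer states. When $q/\log n\to\infty$, the least number of inputs is therefore $n^{o(1)}\max(n,n^{3/2}/q)$. For a principal component drawn uniformly from the sphere, nearly linear learning time requires $n^{1/2-o(1)}$ states even if each synapse has its own rule, provided the feedback carries $n^{o(1)}$ bits per input.

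**Key words:** Neuron models – Discrete synapses – Local learning – Principal components – Lower bounds

## 1. Introduction

Oja (1982) studied a neuron with inputs $x=(\xi_1,\dots,\xi_n)^T$, efficacies $m=(\mu_1,\dots,\mu_n)^T$ and response

$$\eta=m^Tx. \tag{1}$$

He showed that the modification

$$\mu_i\leftarrow\mu_i+\gamma\eta(\xi_i-\eta\mu_i) \tag{2}$$

extracts the principal component of the input. He obtained (2) as a limiting form of one member of the class

$$\tilde\mu_i=\mu_i+\gamma\varphi(\mu_i,\xi_i,\eta),\qquad \mu_i\leftarrow\tilde\mu_i/\omega(\tilde\mu_1,\dots,\tilde\mu_n). \tag{3}$$

Such rules are *local*: a synapse uses its own state, its own input, and signals pooled over the cell. They can also be fast. For a signal of fixed strength in white noise, Oja's rule needs about $n$ inputs, apart from logarithmic factors (Jain et al., 2016; Chou and Wang, 2020; Dey, 2026).

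These analyses let each synapse hold a real number, whereas Bartol et al. (2015) could distinguish 26 strengths in hippocampal synapses. We ask how fast a neuron can learn if each synapse has $q$ states and the local rule is the best possible.

Discrete synapses are known to limit the lifetime of memories (Amit and Fusi, 1994; Lahiri and Ganguli, 2013). For a perceptron with a binary teacher, Kinzel and Urbanczik (1998) found that on-line learning fails with two states per weight, while a Hebbian rule succeeds with about $\sqrt n$. The same scale appears in the hidden-state synapses of Baldassi et al. (2007). Dasgupta et al. (2025) analyzed quantized versions of Oja's algorithm. Other authors limit the *total* memory of a learner (Dudeja and Hsu, 2024; Garg et al., 2026; Wu et al., 2026). That restriction cannot give the bound proved here, since $O(n)$ freely usable bits permit nearly linear learning time (Sec. 2).

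The closest mathematical work concerns a single automaton testing a coin (Hellman and Cover, 1970; Brody and Verbin, 2010). Braverman et al. (2021) showed that in $T$ tosses a bias $T^{-1/3+\varepsilon}$ can be detected with $O(\log T)$ states, while a bias $T^{-1/3-\varepsilon}$ requires polynomially many. In a neuron, $n$ such automata are coupled at every step by real-valued feedback, and we want the whole dependence on $q$.

The inputs are

$$x(t)=a(t)c+v(t),\qquad t=1,\dots,T, \tag{4}$$

where $c$ is an unknown unit vector and all $a(t)\sim N(0,\lambda)$ and $v(t)\sim N(0,I)$ are independent. The correlation matrix $C=I+\lambda cc^T$ has dominant eigenvector $c$. We call $c$ a *binary pattern* if every $c_i=\pm n^{-1/2}$.

Synapse $i$ has a state $s_i(t)\in\{1,\dots,q\}$, which includes any hidden variables. Initially $s_i(0)=1$; a random initialization can be made in one extra step. The synapses are divided into $J$ fixed compartments. At step $t$, synapse $i$ draws a private random number $u_i(t)$ and forms the *record*

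$$R_i(t)=\big(\text{compartment of }i,\ s_i(t-1),\ \xi_i(t),\ u_i(t)\big).$$

The *census* of step $t$ is the unordered list of the $n$ records. Let $H(t)$ denote all censuses up to step $t$. A *pooled rule* is any measurable rule

$$s_i(t)=\Phi_t[R_i(t),H(t)]. \tag{5}$$

Its estimate $\hat c$ is any unit vector computed from $H(T)$ and $s(T)=(s_1(T),\dots,s_n(T))$.

The response (1) and every symmetric normalization $\omega$ are functions of the census. So already for $J=1$, the class (5) contains all rules (3) with symmetric $\omega$, rounded in any manner to $q$ levels. It also contains gain schedules, sliding thresholds and cascades of hidden states. The pooled signals may have unlimited precision and memory.

Section 2 gives two pooled rules that learn quickly. Section 3, which can be read independently, proves the main result: for fixed $\lambda$ and $J\le\sqrt n$, *no pooled rule learns a random binary pattern unless $qT$ is at least of order $n^{3/2}$*. Section 4 lets every synapse have its own rule. Logarithms are natural, and $K$ denotes a constant whose value may change from line to line.

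## 2. Two Learning Laws for Discrete Synapses

In this section $J=1$, $\lambda$ is fixed and $n\to\infty$. Constants may depend on $\lambda$ and, in Theorem 2, on $\varepsilon$.

The first law is (2) with rounding. Put $\ell=\log n$ and $\gamma=1/(n\ell^2)$. After each step (2), round every efficacy to one of the two neighbouring multiples of $\gamma$, independently and without bias. Clip it at the outermost multiples in $[-\ell^3/\sqrt n,\ell^3/\sqrt n]$. The initial efficacies have independent random signs, and their modulus is the grid point nearest to $n^{-1/2}$. This law uses $q\le 2\sqrt n\,\ell^5+1$ states.

**Theorem 1.** *If $\max_i|c_i|\le\ell/\sqrt n$, then after $T=\lceil 2n\ell^3/\lambda\rceil$ steps of the rounded rule, $(c^Tm)^2/\|m\|^2\to1$ in probability.*

*Proof.* We omit the clipping and show that it is not needed. Write $N=\|m\|^2$ and $\rho=c^Tm$, and stop the process if $N$ leaves $[1/2,2]$. The conditional mean increments, or drifts, of $N$, $\rho$ and $\mu_i$ are respectively

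$$2\gamma(N+\lambda\rho^2)(1-N)+e,\qquad \gamma\rho[\lambda(1-\rho^2)+1-N],\qquad \gamma[\lambda\rho c_i+(1-N-\lambda\rho^2)\mu_i], \tag{6}$$

where $0\le e\le K\gamma^2n$.

The increments of $N$ and $\rho$ have conditional variance at most $K\gamma^2$. By Doob's inequality, their martingale parts stay below $\delta=n^{-1/2}\ell^{-1/4}$ in modulus, except with probability $K\ell^{-1/2}$. The martingale increments of $\mu_i$ are conditionally subexponential with scale $K\gamma$. By Bernstein's inequality and a union bound, all these $n$ martingales stay below $\ell/\sqrt n$ with probability $1-o(1)$. The central limit theorem gives $|\rho(0)|\ge4\delta$ with probability $1-o(1)$. Assume these events, with $\rho(0)>0$ by symmetry. A bar will denote a process minus its martingale part.

The first drift in (6) is $O(\gamma)$. It is positive for $N<1$ and negative for $N>1+K\gamma n$. Hence $|N-1|\le K/\ell^2$ throughout, and the process is never stopped.

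While $4\delta\le\bar\rho\le1/2$, the second drift is at least $\gamma\lambda\bar\rho/2$. So $\bar\rho$ reaches $1/2$ within $(1/2+o(1))T$ steps. Fix $0<\alpha<1/2$. While $1/2\le\bar\rho\le1-\alpha$, the drift is at least $\gamma\alpha/K$. Thus $\bar\rho$ reaches $1-\alpha$ in $o(T)$ further steps and then stays above $1-\alpha-K\gamma$. Since $\alpha$ is arbitrary, $\rho^2/N\to1$.

Finally, by the third drift, one step replaces $|\bar\mu_i|$ by at most $(1+K\gamma/\ell^2)|\bar\mu_i|+K\gamma\ell/\sqrt n$. Therefore $|\mu_i|\le K\ell^2/\sqrt n$ up to time $T$, and no clipping occurs. ∎

The second law trades time for states. Its efficacies are binary. Besides its own state, a synapse uses only a clock, private coins and the sign of the increment in (2).

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $K_0$ with the following property. If $q\ge K_0\log n$, there is a pooled rule with $q$ states that uses at most*

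$$n^{\varepsilon}\max(n,\ n^{3/2}/q)$$

*inputs and ends with $m=\pm c$ with probability $1-o(1)$, for every binary pattern $c$.*

*Proof.* It suffices to obtain $n^{5\varepsilon}$ in place of $n^\varepsilon$, for $\varepsilon\le1$. We first build an amplifier, which reads independent signs of mean $\theta$ and emits one sign.

Let $G_k$ add up $2k^2$ signs, stopping at the barriers $\pm k$. It emits the sign of the barrier reached, or a fair sign if none is reached. By reflection of paths, its mean output is $\tanh(k\,\mathrm{artanh}\,\theta)$ times the probability of absorption. Without the time limit, Wald's identity gives the mean absorption time $k\tanh(k\,\mathrm{artanh}\,\theta)/\theta\le k^2$. The probability of absorption is therefore at least $1/2$. The mean output is odd in $\theta$, and for $\theta\ge0$ it is at least $\frac14\min(1,k\theta)$.

Automata can be composed so that their numbers of states add, a device from the coin problem (Brody and Verbin, 2010; Braverman et al., 2021). Let $A$ and $B$ have $q_A,q_B$ states and running times $T_A,T_B$. To supply one output of $B$ to $A$, the clock provides a separate time slot for each state of $A$. A synapse waits for the slot of its own state and runs $B$ there; meanwhile the clock identifies its $A$-state. It then waits in a second copy of its new $A$-state until all slots have passed. The composition needs $2q_A+q_B$ states and $q_AT_AT_B$ steps.

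Put $\Lambda=n^{1/2+\varepsilon}$ and $r=\lfloor\min(q/8,\sqrt n)\rfloor$. Fix $k\ge8$ with $6k^3\le(k/4)^{3+\varepsilon}$. Feed $G_r$ through $D$ successive copies of $G_k$, where $D$ is least with $r(k/4)^D\ge\Lambda$. The resulting amplifier has mean output at least $\frac14\min(1,\Lambda\theta)$ for $\theta\ge0$. It uses $2r+O(\log n)$ states, and its running time is at most

$$2r^2(6k^3)^D\le K\Lambda^{3+\varepsilon}/r. \tag{7}$$

The neuron works in rounds, starting from a uniformly random $m\in\{\pm n^{-1/2}\}^n$. During a round $m$ is fixed, and synapse $i$ feeds its amplifier with

$$b_i(t)=\operatorname{sign}\{\eta(t)[\xi_i(t)-\eta(t)\mu_i]\}.$$

At the end of the round, the new sign of $\mu_i$ is the amplifier's output with probability $1/2$, and a fair sign otherwise.

Let $\rho=c^Tm$ and $c'=c-\rho m$, and suppose $|\rho|\le3/4$. Then $c_i'$ has the sign of $c_i$, and $1/4\le\sqrt n|c_i'|\le2$. The vector $x-\eta m$ has covariance $I-mm^T+\lambda c'c'^T$, and its covariance with $\eta$ is $\lambda\rho c'$. For centered Gaussians of correlation $\varrho$, the product of the signs has mean $(2/\pi)\arcsin\varrho$. So $Eb_i$ has the sign of $\rho c_i$, and

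$$\frac{|\rho|}{K\sqrt n}\le|Eb_i|\le\frac K{\sqrt n},\qquad |Eb_ib_j|\le\frac Kn\quad(i\ne j).$$

Thus $b_i$ and $b_j$ have correlation $O(1/n)$. For binary variables its modulus is the maximal correlation, which is unchanged on passing to sequences of independent pairs (Witsenhausen, 1975). The new signs therefore have pairwise covariances $O(1/n)$. Given $m$, the new overlap $\rho'$ satisfies

$$\tfrac18\min(1,n^\varepsilon|\rho|/K)\le \operatorname{sign}(\rho)\,E\rho'\le\tfrac12,\qquad \operatorname{Var}\rho'\le K/n .$$

Initially $n^{-1/2-\varepsilon/4}\le|\rho|\le3/4$ with probability $1-o(1)$. By Chebyshev's inequality, each round then gives $\min(1/16,n^{\varepsilon/2}|\rho|)\le|\rho'|\le3/4$ with probability $1-o(1)$. After $\lceil1/\varepsilon\rceil+1$ rounds, $|\rho|\ge1/16$.

Each amplifier now has mean output at least $1/4$ in the direction of $\rho c_i$. In a last round, take the majority of an odd number $M$ of its outputs, where $64\log n\le M\le64\log n+2$, using the same composition. By Hoeffding's inequality each synapse errs with probability at most $n^{-2}$.

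Storing the sign of $\mu_i$ doubles the number of states, to $4r+O(\log n)\le q$. By (7), the total time is at most $K\Lambda^{3+\varepsilon}(\log n)^2/r\le n^{3/2+5\varepsilon}/\min(q,\sqrt n)$. ∎

A machine that is free of locality does better with little memory. It can run the law for $q=\lceil\sqrt n\rceil$ on $n/\log n$ inputs at a time, reusing the same counters for successive groups. Outputs from different groups are independent given $m$, so the proof is unchanged. That machine learns from $n^{1+\varepsilon}$ inputs with $O(1)$ bits per input line.

## 3. A Bound on the Speed of All Pooled Rules

From here on, $K$ is an absolute constant.

**Theorem 3.** *Let $c$ be a uniformly random binary pattern. For every pooled rule with $q$ states and $J$ compartments, after $T$ inputs* (4),

$$E(\hat c^Tc)^2\le\frac2n+\frac\lambda n\min\Big\{T,\ \ K(qT)^{2/3}+K\frac{qJT}n\Big\}. \tag{8}$$

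*This remains true if the rule is told the amplitudes $a(t)$, and also if $a(t)=\sqrt\lambda$ for all $t$.*

The last case is the matched filter example of Oja (1982).

The proof follows the posterior means of the signs of the $c_i$. A new input spreads apart the means of synapses that share a state, and the next change of state averages them again. We need a measure of progress that averaging cannot increase and that spreading increases only slightly for each state.

On a probability space $(\Omega,P)$, fix $h>0$. Let $\mathcal Z$ be the set of functions

$$p(\omega)=\int w(\omega,\omega')\,dP(\omega'),\qquad w(\omega,\omega')=-w(\omega',\omega),\quad|w|\le h .$$

This set is convex and weakly compact in $L^2$. Let $\Psi(X)$ be the squared $L^2$ distance from $X$ to $\mathcal Z$.

**Lemma 1.**

(i) *$\Psi(0)=0$ and $EX^2\le2h^2+2\Psi(X)$.*

(ii) *If $p$ is the point of $\mathcal Z$ nearest to $X$, then $\Psi(X+D)\le\Psi(X)+2E(X-p)D+ED^2$.*

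(iii) *$\Psi(E[X|\mathcal A])\le\Psi(X)$ for every $\sigma$-field $\mathcal A$.*

(iv) *Let $\mathcal A$ be generated by a finite partition into sets $A_k$ of positive probability. Let $X_k,X_k'$ be independent, each with the law of $X$ given $A_k$. Then*

$$\Psi(X)\le\Psi(E[X|\mathcal A])+\frac1h\sum_kE|X_k-X_k'|^3 .$$

*Proof.* Part (i) holds because $|p|\le h$. Part (ii) follows by expanding $E(X+D-p)^2$. If $w$ generates $p$, then $E[w|\mathcal A\otimes\mathcal A]$ is an admissible kernel that generates $E[p|\mathcal A]$. Conditional expectation is a contraction, which gives (iii).

For (iv), let $\bar X=E[X|\mathcal A]$. By the same argument, the point $p$ nearest to $\bar X$ is generated by a kernel $w$ that is constant on each $A_j\times A_k$. By antisymmetry, $w$ vanishes on every diagonal block $A_k\times A_k$. Redefine it there as

$$[X(\omega)-X(\omega')]/P(A_k),\quad\text{clipped to }[-h,h].$$

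Without the clipping this would add exactly $X-\bar X$ to $p$. With it, the new point $p^*\in\mathcal Z$ satisfies $X-p^*=(\bar X-p)+e$, where for $\omega\in A_k$

$$e(\omega)=E\psi_k\big(X(\omega)-X_k'\big),\qquad\psi_k(y)=\operatorname{sign}(y)\,\big(|y|-hP(A_k)\big)_+ .$$

Since $\psi_k$ is odd, $e$ has mean zero on each $A_k$, and so it is orthogonal to $\bar X-p$. Jensen's inequality and the bound $(y-b)_+^2\le y^3/b$ for $y\ge0$, $b>0$ give

$$Ee^2\le\sum_kP(A_k)\,E\psi_k(X_k-X_k')^2\le\frac1h\sum_kE|X_k-X'_k|^3 .\qquad∎$$

The feedback makes the synapses dependent. We next show that under the posterior this dependence is negative.

Condition on all the amplitudes, and write $c=\chi/\sqrt n$ and $\beta_t=a(t)/\sqrt n$. A *cell at time $t$* is a nonempty set consisting of all synapses with a given compartment and a given state $s_i(t)$. Let $\mathcal F_t$ be generated by $H(t)$ and $s(t)$. Let $\mathcal G_t$ be generated by $H(t-1)$ and the ordered list of records $R_i(t)$. Then $\mathcal G_t$ contains both $\mathcal F_{t-1}$ and $\mathcal F_t$. Denote the laws of $\chi$ given $\mathcal F_t$ and $\mathcal G_t$ by $P_t$ and $Q_t$.

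**Lemma 2.** *Almost surely:*

(a) *$Q_t(\chi)$ is proportional to $P_{t-1}(\chi)\exp[\beta_t\chi^Tx(t)]$.*

(b) *$P_t$ is the average of $Q_t$ over all permutations that preserve each cell at time $t$.*

(c) *For every $y\in\mathbb R^n$, the law proportional to $P_t(\chi)\exp(y^T\chi)$ has covariance matrix at most $2I$.*

*Proof.* Part (a) is Bayes' formula, since $\|\chi\|^2=n$.

For (b), permute the signs, inputs and private random numbers of the synapses within compartments. This preserves their joint law and all censuses, and it permutes the states in the same way. Hence $P_t$ is invariant under permutations within cells. For the same reason, permuting the ordered list of records within compartments permutes $Q_t$.

Write $\mathrm{Sym}$ for the average in (b). By (5), $H(t)$ determines which records pass into each new cell. So $\mathcal F_t$ determines the ordered list up to a permutation within these cells. It follows that $\mathrm{Sym}\,Q_t$ is $\mathcal F_t$-measurable, and

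$$P_t=\mathrm{Sym}\,P_t=\mathrm{Sym}\,E[Q_t|\mathcal F_t]=\mathrm{Sym}\,Q_t .$$

For (c), call a law $P$ *stable* if the polynomial $\sum_\chi P(\chi)\prod_{i:\chi_i=1}z_i$ has no zero with all $z_i$ in the open upper half-plane. We use two known facts (see Borcea et al., 2009):

- Under a stable law, distinct coordinates have nonpositive covariance.
- (Grace–Walsh–Szegő.) Let $F$ be symmetric and of degree at most one in each variable. Any value of $F$ with all arguments in the open upper half-plane equals $F(\zeta,\dots,\zeta)$ for some $\zeta$ in that half-plane.

The uniform law is stable. Multiplication by $\exp(y^T\chi)$ rescales the $z_i$ by positive numbers, so it preserves stability. Averaging over the permutations of one cell leaves the polynomial unchanged wherever the variables of that cell are equal. By the second fact, this also preserves stability. By (a) and (b), all the laws in (c) are thus stable.

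Let $V$ be the covariance matrix of such a law. For a vector $d$, let $d^*$ have entries $|d_i|$. Since $V_{ii}\le1$ and $V_{ij}\le0$ for $i\ne j$,

$$d^TVd\le d^TVd+d^{*T}Vd^*\le2\sum_iV_{ii}d_i^2\le2\|d\|^2.\qquad∎$$

*Proof of Theorem 3.* Put $f(t)=E[\chi|\mathcal F_t]$. By Lemma 2(c),

$$E[(\hat c^Tc)^2|\mathcal F_T]\le(2+\|f(T)\|^2)/n. \tag{9}$$

Consider one step, conditionally on $\mathcal F_{t-1}$. Write $\beta=\beta_t$, $f=f(t-1)$ and $g=E[\chi|\mathcal G_t]$. Let $\bar g$ be obtained by averaging $g$ over each cell at time $t-1$. The vector $f$ is constant on these cells, so $E\bar g=f$.

We first bound the spreading within a cell. If $i$ and $j$ share a cell at time $t-1$, then $P_{t-1}$ is invariant under their exchange. By Lemma 2(a),

$$Q_t(\chi_i=1,\chi_j=-1)=e^{2\beta(\xi_i-\xi_j)}Q_t(\chi_i=-1,\chi_j=1).$$

Hence $|g_i-g_j|\le2|\tanh\beta(\xi_i-\xi_j)|$. For $|\beta|\le1$ we use $|\xi_i-\xi_j|\le2+|v_i-v_j|$, and for $|\beta|>1$ we use $|g_i-g_j|\le2$. In both cases

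$$E|g_i-g_j|^3\le K|\beta|^3. \tag{10}$$

Next we bound the motion of a whole cell $A$. Let $d$ be its indicator vector scaled to unit length, so that

$$E\sum_{i\in A}(\bar g_i-f_i)^2=\operatorname{Var}(d^Tg).$$

Let $V(x)$ be the covariance matrix of $Q_t$ when $x(t)=x$. The gradient of $d^Tg$ in $x$ is $\beta V(x)d$, of length at most $2|\beta|$. The negative logarithm of the conditional density of $x(t)$ has Hessian $I-\beta^2V(x)$, which is at least $I/2$ if $\beta^2\le1/4$. Such a density satisfies $\operatorname{Var}F\le2E\|\nabla F\|^2$ (Brascamp and Lieb, 1976), so $\operatorname{Var}(d^Tg)\le8\beta^2$. If $\beta^2>1/4$, the same bound follows from $\operatorname{Var}(d^Tg)\le\operatorname{Var}(d^T\chi)\le2$. There are at most $qJ$ cells, and therefore

$$E\|\bar g-f\|^2\le8qJ\beta^2. \tag{11}$$

Now regard each compartment $B$ as a probability space with the uniform measure, and let $\Psi_B$ be its functional from Lemma 1. For vectors in $\mathbb R^n$, put $\Psi=\sum_B(|B|/n)\Psi_B$.

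By Lemma 2(b), $f(t)$ is the average of $g$ over the new cells. So $\Psi(f(t))\le\Psi(g)$ by (iii). Each compartment has at most $q$ old cells, so (iv) and (10) give $E\Psi(g)\le E\Psi(\bar g)+Kq|\beta|^3/h$. In (ii), with $X=f$ and $D=\bar g-f$, the cross term has mean zero. Using (11), we obtain

$$E[\Psi(f(t))|\mathcal F_{t-1}]\le\Psi(f(t-1))+\frac{Kq|\beta_t|^3}h+\frac{8qJ\beta_t^2}n .$$

Sum over $t$, starting from $f(0)=0$. Apply (i) with $h^3=q\sum_t|\beta_t|^3$. This yields

$$\frac1nE\|f(T)\|^2\le K\Big(q\sum_t|\beta_t|^3\Big)^{2/3}+\frac{16qJ}n\sum_t\beta_t^2. \tag{12}$$

For the other term of the minimum, put $b=\sum_t\beta_t^2$ and let $G$ be standard normal. The posterior mean of $\chi_i$ given all inputs has mean square $E\tanh(b+\sqrt b\,G)$. This is at most $b$, because $\tanh$ is odd and 1-Lipschitz. Hence also $E\|f(T)\|^2\le nb$.

Finally, average over the amplitudes, using $Ea^2=\lambda$, $E|a|^3\le2\lambda^{3/2}$ and Jensen's inequality. Substitution in (9) gives (8). ∎

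Together, Theorems 2 and 3 determine the learning time.

**Corollary.** *Fix $\lambda>0$ and let $J\le\sqrt n$. Let $T^*$ be the least $T$ for which some pooled rule with $q$ states achieves $E(\hat c^Tc)^2\ge1/2$ for every binary pattern. If $n\to\infty$ and $q/\log n\to\infty$, then*

$$T^*=n^{o(1)}\max(n,\ n^{3/2}/q).$$

## 4. A General Approach for Synapses with Individual Rules

Lemma 2 used the symmetry between synapses. We now drop that symmetry and limit the feedback instead. Some limit is needed, since otherwise all inputs could be sent to the cell body and stored there.

In an *individual rule*, the cell emits at step $t$ a message $y(t)$ of $L\ge1$ bits. The message may be any function of all current states, inputs and private random numbers, and of the earlier messages. Each synapse then follows its own law

$$s_i(t)=\Phi_{i,t}[s_i(t-1),\xi_i(t),u_i(t),y(1),\dots,y(t)]. \tag{13}$$

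The estimate $\hat c$ may depend on $s(T)$ and on all messages.

**Theorem 4.** *Let $c$ be uniform on the unit sphere, and suppose $q^2L\le n\le T$ and $n\ge2$. Every individual rule with $q$ states satisfies*

$$E(\hat c^Tc)^2\le\frac2n+K\lambda\,\frac Tn\Big(\frac{q^2L}n\Big)^{1/4}\log n .$$

Thus for fixed $\lambda$, if $L=n^{o(1)}$ and $q\le n^{1/2-\alpha}$ with $\alpha>0$, a fixed positive overlap requires $T\ge n^{1+\alpha/2-o(1)}$. We first treat an isolated synapse.

**Lemma 3.** *Let $W(1),\dots,W(\tau)$ be independent, and let $\zeta(t)$ be a function of $W(t)$ with mean zero. Let $s(0)$ be fixed, and let $s(t)$ be a $q$-valued function of $t$, $s(t-1)$ and $W(t)$. Then*

$$E\Big(E\Big[\sum_t\zeta(t)\,\Big|\,s(\tau)\Big]\Big)^2\le K\Big(q\sum_tE|\zeta(t)|^3\Big)^{2/3}.$$

*Proof.* Put $S_t=E[\zeta(1)+\dots+\zeta(t)|s(t)]$ and $X=S_{t-1}+\zeta(t)$. Independence gives $S_t=E[X|s(t)]$ and $S_{t-1}=E[X|s(t-1)]$. By Lemma 1(iii) and (iv),

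$$\Psi(S_t)\le\Psi(X)\le\Psi(S_{t-1})+8qE|\zeta(t)|^3/h.$$

Sum over $t$ and apply Lemma 1(i) with $h^3=q\sum_tE|\zeta(t)|^3$. ∎

*Proof of Theorem 4.* Condition on the amplitudes. Divide time into blocks of length $\tau=\lceil q^{1/2}(n/L)^{3/4}\rceil\le n$, adding idle steps to fill the last block. Let $O$ consist of all messages and of the states at the ends of the blocks. The gradient of $\log P_c(O)$ with respect to $c$ is

$$S=E_c\Big[\sum_ta(t)v(t)\,\Big|\,O\Big].$$

We begin with an inequality of van Trees type. As a function of $c$, $Y=(\hat c^Tc)^2-1/n$ is an eigenfunction of the spherical Laplacian with eigenvalue $-2n$, and $\|\nabla Y\|\le2|\hat c^Tc|$. Integration by parts gives

$$EY=\frac1{2n}E\,S^T\nabla Y\le\frac12E(\hat c^Tc)^2+\frac{E\|S\|^2}{2n^2},$$

so that

$$E(\hat c^Tc)^2\le2/n+E\|S\|^2/n^2. \tag{14}$$

Now fix $c$. Later observations depend on a block only through the part of $O$ available at its end. The contributions of the blocks to $S$ are therefore martingale differences, and their mean squares add.

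Consider one block, given the earlier part of $O$. Let $y$ denote its messages and $s$ its final states. Let $W_i$ collect the noise and private random numbers of synapse $i$ in the block. With sums over the block, put

$$Z_i=\sum a(t)v_i(t),\qquad A=\sum a(t)^2,\qquad B=\Big(q\sum|a(t)|^3\Big)^{2/3}.$$

If the messages are *forced* to equal $y$, synapse $i$ becomes an isolated automaton with final state $s_i^y(W_i)$. Let $p_i^y$ be the law of this state. Write $\mathcal D$ for relative entropy, and define

$$\kappa_i=\mathcal D\big(\text{law of }W_i\text{ given }y,s\ \big\|\ \text{law of }W_i\text{ given }s_i^y(W_i)=s_i\big),$$

$$\kappa_i'=\mathcal D\big(\text{law of }s_i\text{ given }y\ \big\|\ p_i^y\big).$$

The event that $(y,s)$ occurs lies inside the product event $\{s_i^y(W_i)=s_i\text{ for all }i\}$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Hence

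$$\sum_i\kappa_i\le\log\frac{\prod_ip_i^y(s_i)}{P(y,s)} .$$

Take expectations. The entropy of $(y,s)$ is at most $L\tau$ plus the sum of the conditional entropies of the $s_i$ given $y$. It follows that

$$\sum_iE(\kappa_i+\kappa_i')\le L\tau. \tag{15}$$

Let $Z_i^*$ be $Z_i$ clipped at $\pm M$, where $M^2=4A\log n$. Since $Z_i\sim N(0,A)$, we have $E(Z_i-Z_i^*)^2\le KA/n^2$. Put $U_i^y(\sigma)=E[Z_i^*\,|\,s_i^y(W_i)=\sigma]$. For every $y$, Lemma 3 gives

$$\sum_\sigma p_i^y(\sigma)U_i^y(\sigma)^2\le K(B+A/n^2).$$

Pinsker's inequality gives

$$\big(E[Z_i^*|y,s]-U_i^y(s_i)\big)^2\le2M^2\kappa_i .$$

For $0\le F\le1$, the variational formula for relative entropy implies $E_PF\le\mathcal D(P\|Q)+2E_QF$. Applied to $F=(U_i^y/M)^2$, it yields

$$E[U_i^y(s_i)^2|y]\le M^2\kappa_i'+K(B+A/n^2).$$

Combining these bounds with (15), we find

$$\sum_iE\big(E[Z_i|y,s]\big)^2\le K(AL\tau\log n+nB).$$

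There are at most $2T/\tau$ blocks. Averaging over the amplitudes,

$$E\|S\|^2\le K\lambda T\big(L\tau\log n+nq^{2/3}\tau^{-1/3}\big)\le K\lambda Tn\,(q^2L/n)^{1/4}\log n .$$

The theorem follows from (14). ∎

## 5. Discussion

For binary patterns in the model (4), a pooled rule can learn from $n^{1+o(1)}$ inputs only if each synapse holds $(\frac12-o(1))\log_2n$ bits. The rounded form of Oja's rule shows that this many bits suffice. No other increment $\varphi$, symmetric normalization $\omega$ or use of hidden states can improve its product $qT$ by more than logarithmic factors. With $n^{o(1)}$ states per synapse, learning takes at least $n^{3/2-o(1)}$ inputs, although a nonlocal machine with $O(n)$ bits needs only $n^{1+\varepsilon}$. This polynomial loss is caused by locality.

The cube root in Lemma 3 also occurs in the mass movement problem underlying the maximum overhang of a stack of blocks (Paterson et al., 2009). Their comparison of the second moment with the mean absolute difference suggested the set $\mathcal Z$. For a coin $b$ of mean $\theta$, Lemma 3 applies to the score $\zeta=(b-\theta)/(1-\theta^2)$. For $|\theta|\le1/2$ it bounds the derivative of any acceptance probability by $K(qT)^{1/3}$. Distinguishing $\theta$ from $-\theta$ thus requires $qT\ge\mathrm{const}\cdot|\theta|^{-3}$, an explicit form of the lower threshold of Braverman et al. (2021).

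Several questions remain. Theorem 3 holds for all $q$, but we have not shown it to be sharp when $q=O(\log n)$. The exponent in Theorem 4 is not claimed to be optimal. The law of Theorem 2 relies on a clock, and rules without one may be much slower. Finally, a single unit was considered. It is open how far lateral connections between many units with coarse synapses can make up for the missing precision.

## References

Amit, D. J., Fusi, S.: Learning in neural networks with material synapses. Neural Comput. **6**, 957–982 (1994)

Baldassi, C., Braunstein, A., Brunel, N., Zecchina, R.: Efficient supervised learning in networks with binary synapses. Proc. Natl. Acad. Sci. USA **104**, 11079–11084 (2007)

Bartol, T. M., et al.: Nanoconnectomic upper bound on the variability of synaptic plasticity. eLife **4**, e10778 (2015)

Borcea, J., Brändén, P., Liggett, T. M.: Negative dependence and the geometry of polynomials. J. Amer. Math. Soc. **22**, 521–567 (2009)

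Brascamp, H. J., Lieb, E. H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)

Braverman, M., Garg, S., Zamir, O.: Tight space complexity of the coin problem. Proc. 62nd IEEE Symp. Foundations of Computer Science (2021)

Brody, J., Verbin, E.: The coin problem and pseudorandomness for branching programs. Proc. 51st IEEE Symp. Foundations of Computer Science (2010)

Chou, C.-N., Wang, M. B.: ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. Proc. 33rd Conf. Learning Theory (2020)

Dasgupta, S., Kumar, S., Pandey, S., Sarkar, P.: Low-precision streaming PCA. Adv. Neural Inf. Process. Syst. **38** (2025)

Dey, A.: The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914 (2026)

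Dudeja, R., Hsu, D.: Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, revised version (2024)

Garg, S., Hastings, J., Pabbaraju, C., Sharan, V.: A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770 (2026)

Hellman, M. E., Cover, T. M.: Learning with finite memory. Ann. Math. Statist. **41**, 765–782 (1970)

Jain, P., Jin, C., Kakade, S. M., Netrapalli, P., Sidford, A.: Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. Proc. 29th Conf. Learning Theory (2016)

Kinzel, W., Urbanczik, R.: On-line learning in a discrete state space. J. Phys. A **31**, L27–L30 (1998)

Lahiri, S., Ganguli, S.: A memory frontier for complex synapses. Adv. Neural Inf. Process. Syst. **26** (2013)

Oja, E.: A simplified neuron model as a principal component analyzer. J. Math. Biol. **15**, 267–273 (1982)

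Paterson, M., Peres, Y., Thorup, M., Winkler, P., Zwick, U.: Maximum overhang. Amer. Math. Monthly **116**, 763–787 (2009)

Witsenhausen, H. S.: On sequences of pairs of dependent random variables. SIAM J. Appl. Math. **28**, 100–113 (1975)

Wu, Z., Wang, Z., Deng, M.: The cost of working memory in streaming mean estimation. arXiv:2610.39540 (2026)
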